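\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtcolorbox{mech}[1]{fonttitle=\bfseries,title=#1}
\newcommand{\R}{\mathbb R}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Sybil-Proof Auctions with Submodular Interdependent Valuations:\\
Exponential Loss with One Slot, Constant Loss with Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The value of a slot in a block often depends on information held by other bidders, and any bidder can open new addresses. Mazorra and Della Penna left open what Sybil-proof mechanisms can achieve under such interdependent valuations. We study identical slots, risk-neutral unit-demand bidders with private monotone valuation functions, and randomized mechanisms that are ex post Sybil-proof, individually rational and free of deficit.

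For one slot we characterize all achievable welfare guarantees by a Kraft-type inequality. Suppose there are $n$ bidders, at most $d$ addresses hold a signal that matters to someone else, and honest valuations ignore newly created addresses. Then the optimal fraction of the welfare is exactly $1/\sum_{j\le d}\binom n{2j}$. With no bound on $d$ it is $2^{-(n-1)}$, even for linear valuations, and a lottery that ignores the bids is optimal.

For four or more slots and valuations that are submodular over signals, we give a prior-free Sybil-proof mechanism that obtains at least $1/7$ of the optimal welfare, for any number of bidders.
\end{abstract}

\section{Introduction}

An order flow auction sells the right to execute a transaction at a valuable point in a block. What this right is worth to one bidder commonly depends on what others know, such as a pending private order or a quote on another venue. The valuations are then \emph{interdependent}. A good auction has to collect information from some bidders in order to allocate to others. In a permissionless system it must also do so without knowing which addresses have the same owner.

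Mazorra and Della Penna \cite{MD23} study Sybil-proof rebates and order flow auctions with private values, and list interdependent valuations among their open questions. Each of the two difficulties is well understood by itself. With private values, the second-price auction is efficient and Sybil-proof. Without Sybils, a constant fraction of the optimal welfare can be obtained whenever valuations are submodular over signals (SOS), even if the valuation functions are private \cite{EFFGK,EFGMM}.

We show that the effect of combining them depends on the supply. With one slot, a bidder can act as the informant of her own Sybil, and an accurate auction owes each of the two addresses a chance of winning. These chances add up, because only one address can win. Iterating the attack forces an exponential loss, which we compute exactly in Section~\ref{sec:one}. With several slots, two addresses can win at the same time, and a bidder who needs one slot pays for the second in vain. In Section~\ref{sec:many} we turn this into a constant-factor Sybil-proof mechanism for SOS valuations and four or more slots.

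\subsection{Related work}

False-name bidding was analysed by Yokoo, Sakurai and Matsubara \cite{YSM}, and its worst-case cost in combinatorial auctions by Iwasaki et al.\ \cite{Iwasaki}. Mazorra and Della Penna \cite{MDcost,MD23} show that a symmetric Sybil-proof rule distributes at most a fraction $n/2^{n-1}$ of a common reward among $n$ identities. Their halving argument and their shrinking lottery are the starting point of Section~\ref{sec:one}. Their bound concerns what users keep after payments. With private values, Sybils cause no loss in the value of a single-item allocation. Pan et al.\ \cite{PMSM} characterize the second-price auction by Sybil-proofness, truthfulness, symmetry and non-wastefulness, and show that the characterization fails for several units with unit demand. The auctions in all these papers have private values. Shill bidding with common or affiliated values has been studied as a manipulation by the seller \cite{CK,KKR}.

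Interdependent values go back to Milgrom and Weber \cite{MW}. Efficient auctions exist under a single-crossing condition \cite{DM}, while ex post implementation is generically trivial with multidimensional signals \cite{JMMZ}. Eden et al.\ \cite{EFFGK} introduced SOS valuations and gave a $4$-approximation for public valuation functions. Feldman \cite{Feldman} shows that the factor $3$ is tight for universally truthful single-item auctions. We use the model with private valuation functions of Eden, Goldner and Zheng \cite{EGZ}. In it, a constant factor was obtained in \cite{EFGMM}, and then improved and extended to matroids in \cite{EFMM}. From this line of work we take the idea of pricing a bidder with her own signal erased, and the self-bounding inequality \eqref{eq:sb} below. These papers fix the set of bidders. We know of no earlier welfare bounds for this model when bidders can create identities.

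The mechanism of Section~\ref{sec:many} also uses systematic sampling \cite{Madow}, and the idea of making utility concave through the rounding step \cite{DRY}. Its demand formula has the form of the equilibrium shares in a proportional contest \cite{HR}. Prefix codes and the mixture in Corollary~\ref{cor:universal} are standard in information theory \cite{CT}.

\subsection{Our contributions}

Throughout, bidders are risk neutral and have unit demand. Mechanisms are randomized, ex post Sybil-proof, individually rational and free of deficit. Valuation functions are private unless stated otherwise.

\begin{itemize}
\item \textbf{All guarantees for one slot.} Call an address a \emph{source} if its signal matters to another bidder. When honest valuations ignore new addresses, a guarantee $\alpha(n,d)$ for $n$ bidders and $d$ sources is achievable if and only if it satisfies a Kraft-type inequality (Theorem~\ref{thm:kraft}). The mechanism works for all monotone valuations. The converse uses only linear ones and does not assume symmetry.
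\item \textbf{The exact price of information.} In the same setting, the optimal ratio is $1/\sum_{j\le d}\binom n{2j}$ (Corollary~\ref{cor:exact}). It is $1$ for private values, $\Theta(n^{-2d})$ for fixed $d$, and $2^{-(n-1)}$ for $d\ge\lfloor n/2\rfloor$. One mechanism comes within a factor $2n$ of it for all $n$ and $d$ at once.
\item \textbf{Public, nearly constant valuations.} For symmetric one-slot mechanisms, an exponential loss remains with public single-crossing valuations whose values lie in $[1,1+2\varepsilon]$, for any fixed $\varepsilon>0$ (Theorem~\ref{thm:public}).
\item \textbf{A constant with four slots.} For SOS valuations and $m\ge4$ identical slots, a symmetric prior-free mechanism obtains at least $1/7$ of the optimal welfare. Its guarantee tends to $1/3$ as $m$ grows (Theorem~\ref{thm:tickets}).
\end{itemize}

\section{Example: informing one's own Sybil}\label{sec:example}

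A builder sells the right to backrun a swap. A bidder could lower her rivals' values by understating her information. The usual remedy is to price each bidder at the highest rival value computed \emph{with her own signal erased}. Several bidders may then meet their prices, so suppose that each of them wins with some fixed probability $\rho$.

Carol has private value $1$ and Alice has private value $100$. If Alice is honest, her price is $1$ and her utility is $99\rho$. Suppose instead that she reports value $2$ and signal $s_A=1$, and opens an address $B$ with valuation $3s_A$. With $s_A$ erased, $B$ has value $0$, so Alice's price is still $1$. The price of $B$ is $2$. Both addresses meet their prices, and her utility is $99\rho+98\rho$.

The builder cannot simply drop one of the two addresses. Had $s_A$ been $0$, Alice would have had the highest value, and she must not be penalized for revealing her signal. As it is, $B$ has the highest value. The remaining option is to lower $\rho$ when an address is added, and each of the two addresses can then repeat the attack.

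With more slots there is another option. If the two addresses tend to win together, then $B$ raises Alice's bill and adds little to her chance of being served.

\section{Preliminaries}\label{sec:prelim}

Fix a countably infinite set $\mathcal A$ of addresses. A \emph{valuation} is a nondecreasing function $v:\R_{\ge0}^{\mathcal A}\to\R_{\ge0}$ of finitely many coordinates. A \emph{profile} $\theta=(s_j,v_j)_{j\in N}$ assigns a signal $s_j\ge0$ and a valuation $v_j$ to each address in a finite set $N$ of bidders. Both are private. Absent addresses have signal $0$. The \emph{value} of $j$ is $V_j=v_j(s)$. We write $n=|N|$, and $s^{[j]}$ for $s$ with coordinate $j$ set to $0$.

\begin{definition}
An address $\ell$ is a \emph{source} of $\theta$ if $v_j$ depends on coordinate $\ell$ for some $j\in N\setminus\{\ell\}$. The set of sources is $D(\theta)$. An address is \emph{fresh} for $\theta$ if it is neither a bidder nor a source.
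\end{definition}

Private values are the case $D(\theta)=\emptyset$.

\begin{definition}[\cite{EFFGK}]
A valuation is \emph{submodular over signals (SOS)} if, for every $j$ and $t'\ge t$, the difference $v(t',s_{-j})-v(t,s_{-j})$ is nonincreasing in $s_{-j}$.
\end{definition}

Every SOS valuation is \emph{self-bounding} \cite{EFGMM}:
\begin{equation}\label{eq:sb}
\sum_{j\in N}\bigl(v(s)-v(s^{[j]})\bigr)\le v(s).
\end{equation}
Indeed, raise the signals from $0$ to $s$ one at a time. The $j$th term is at most the increment at step $j$, and the increments sum to $v(s)-v(0)$.

A profile is \emph{elementary} if each valuation has the form $c\,s_\ell$, with $c\ge0$ and $\ell\in N$. The bidder's own address is allowed as $\ell$. These valuations are linear, hence SOS.

There are $m$ identical slots. A \emph{mechanism} maps each reported profile to a random set $R\subseteq N$ of at most $m$ winners, and to expected payments $p_j\in\R$. Negative payments are rebates. Put $x_j=\Pr[j\in R]$. The \emph{welfare} is $\sum_jx_jV_j$, and $\OPT$ is the sum of the $\min\{m,n\}$ largest values. We use the following properties.

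\begin{itemize}
\item \textbf{Individual rationality (IR)}: $p_j\le x_jV_j$ at every profile.
\item \textbf{No deficit (ND)}: $\sum_jp_j\ge0$ at every profile.
\item \textbf{Symmetry (S)}: renaming the addresses renames the outcome.
\item \textbf{Ex post Sybil-proofness (SP)}: fix $\theta$ and $i\in N$. A \emph{deviation} of $i$ is a profile $\theta'=(\theta_{-i},\theta'_K)$, where $K$ is a finite nonempty set of addresses, each equal to $i$ or fresh for $\theta_{-i}$. The reports $\theta'_K$ are arbitrary within the class of valuations considered. For every deviation,
\[
V_i(\theta)\,x_i(\theta)-p_i(\theta)\ \ge\ V_i(\theta)\,\Pr[R(\theta')\cap K\ne\emptyset]-\sum_{j\in K}p_j(\theta').
\]
\end{itemize}

The case $K=\{i\}$ is ordinary ex post truthfulness. Honest valuations ignore fresh addresses, so our negative results do not rely on Sybils deceiving other bidders. We call a mechanism \emph{admissible} if it satisfies (IR), (ND) and (SP).

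\section{Sybil-proof auctions for one slot}\label{sec:one}

In this section $m=1$, so a deviating bidder is served with probability $\sum_{j\in K}x_j$. Proofs that are not given here are in the appendix.

\subsection{The achievable guarantees}

A \emph{guarantee} is a function $\alpha(n,d)\in[0,1]$, defined for $n\ge1$ and $d\ge0$, that is nonincreasing in $d$. A mechanism \emph{achieves} it if the welfare is at least $\alpha(n,d)\,\OPT$ on every profile with $n$ bidders and at most $d$ sources.

For a binary word $u$, let $|u|$ be its length and $|u|_1$ its number of ones. A set of words is \emph{prefix-free} if no word in it is a proper prefix of another.

\begin{theorem}\label{thm:kraft}
For one slot and any guarantee $\alpha$, the following are equivalent.
\begin{enumerate}
\item[(a)] A symmetric admissible mechanism achieves $\alpha$ on all profiles.
\item[(b)] An admissible mechanism defined only on elementary profiles achieves $\alpha$ on them.
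\item[(c)] Every finite prefix-free set $\mathcal P$ of binary words satisfies
\begin{equation}\label{eq:kraft}
\sum_{u\in\mathcal P}\alpha\Bigl(|u|+1,\ \bigl\lceil|u|_1/2\bigr\rceil\Bigr)\le1 .
\end{equation}
\end{enumerate}
Moreover, fix any constant $\kappa\ge0$. Then (b) implies (c) even if the deficit may be as large as $\kappa$, and (SP) is required only for $|K|\le2$ and only up to an additive $\kappa$.
\end{theorem}

The words record repetitions of the attack in Section~\ref{sec:example}. Each letter says which of the two addresses attacks next. By the last sentence of the theorem, neither a fixed subsidy nor a fixed cost per extra address improves the worst case. Put
\[
\Lambda(n,d)=\sum_{r=0}^{2d}\binom{n-1}{r}=\sum_{j=0}^{d}\binom n{2j}.
\]

\begin{corollary}\label{cor:exact}
Fix $n$ and $d$. The best ratio that an admissible one-slot mechanism can guarantee on profiles with at most $n$ bidders and at most $d$ sources is exactly $1/\Lambda(n,d)$. This holds for linear valuations, for SOS valuations, and for all monotone valuations.
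\end{corollary}

A single source already lowers the ratio from $1$ to $1/(1+\binom n2)$. For $d\ge\lfloor n/2\rfloor$ the ratio is $2^{-(n-1)}$. This value is attained by the \emph{shrinking lottery} of \cite{MDcost}, which gives each address the slot for free with probability $2^{-(n-1)}$.

The same value is optimal for general conflicts between bundles. Take the auction model of \cite[Section 5]{MD23} with no MEV term. Each address submits a bundle, and the feasible sets form a downward-closed family that contains the singletons. A bidder can submit copies of her bundle, which serve her equally well, inherit its conflicts and conflict with each other. No deviation is worth more than $V_i$ to her, and it is worth nothing when none of her bundles is executed.

\begin{corollary}\label{cor:conflicts}
In this model, with private SOS valuations, the optimal worst-case ratio of admissible mechanisms for $n$ bidders is $2^{-(n-1)}$. The same holds when welfare is measured net of payments, as in \cite{MD23}.
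\end{corollary}

\subsection{The level mechanism}

A \emph{weight system} is a function $w(n,h)\ge0$, defined for $n\ge1$ and $h\ge0$, that is nonincreasing in $h$ and satisfies
\begin{equation}\label{eq:weights}
w(1,0)\le1,\qquad w(n,h)\ge w(n+1,h)+w(n+1,h+1).
\end{equation}

\begin{mech}{Level mechanism with weight system $w$}
\begin{enumerate}
\item For each bidder $j$, compute the \emph{price} and the \emph{level}
\[
\tau_j=\max_{\ell\in N\setminus\{j\}}v_\ell(s^{[j]}),\qquad h_j=2\,|D(\theta_{-j})|-\mathbf 1[\,j\in D(\theta_{-j})\,].
\]
An empty maximum is $0$.
\item Let $T$ be the set of bidders who are not sources and whose value is $\OPT$. Put $q_j=1/|T|$ for $j\in T$. Put $q_j=1$ for each source $j$ with $V_j\ge\tau_j$. Put $q_j=0$ for everyone else.
\item Give the slot to $j$ with probability $x_j=q_j\,w(n,h_j)$. A winner $j$ pays $\tau_j$.
\end{enumerate}
\end{mech}

The price and the level of a bidder depend only on the other reports. Note also that $j\in D(\theta_{-j})$ exactly when $j$ is a source of $\theta$.

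\begin{proposition}\label{prop:level}
For every weight system, the level mechanism is feasible, symmetric and admissible. With $n$ bidders and at most $d$ sources, its welfare is at least $w(n,2d)\,\OPT$.
\end{proposition}

The optimal weights depend on the pair $(n,d)$ that the designer targets. The next choice needs no such target.

\begin{corollary}\label{cor:universal}
The level mechanism with
\[
w(n,h)=2^{-n}+\int_0^{1/2}t^h(1-t)^{n-1-h}\,dt
\]
achieves $1/(2n\Lambda(n,d))$ for all $n$ and $d$. No admissible one-slot mechanism achieves $c/\Lambda(n,1)$ for all $n$ on profiles with at most one source, for any constant $c>0$.
\end{corollary}

\subsection{Public valuations}

The converse in Theorem~\ref{thm:kraft} uses private valuation functions and widely spread values. For symmetric mechanisms, an exponential loss needs neither.

Fix $\varepsilon>0$. In the \emph{pair domain}, bidders come in disjoint pairs and have signals in $\{0,1\}$. Both members of a pair $\{a,b\}$ have value $1+\varepsilon(s_a+s_b)$. The pairing and the valuations are public. A bidder can only misreport her signal and add at most one pair of fresh addresses.

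These valuations are SOS. They are also weakly single-crossing: no signal affects another bidder more than its holder. Without Sybils, choosing a bidder of highest value uniformly at random is monotone in each bidder's signal, so threshold payments make it an efficient truthful mechanism.

\begin{theorem}\label{thm:public}
On the pair domain, every symmetric admissible one-slot mechanism has, for each $k\ge2$, a profile with $k$ pairs on which its welfare is at most
\[
\frac{1+2\varepsilon}{\varepsilon}\cdot\frac{k}{2^{k-1}}\cdot\OPT .
\]
\end{theorem}

\begin{proof}
Call a pair \emph{high} if its signals are $(1,1)$, and \emph{low} if exactly one of them is $1$. Let $u_r$ be the utility of a member of the high pair when there are one high pair and $r-1$ low pairs. This is well defined by (S). By (ND), $2u_1\le1+2\varepsilon$.

Such a bidder can report $0$, which makes her pair low, and add a high pair. The new addresses earn $2u_{r+1}$ for her. By (IR), the old address earns her at least $0$. So $u_r\ge2u_{r+1}$, and $u_r\le(1+2\varepsilon)2^{-r}$.

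Let $X$ be the probability that the slot is allocated when there are $k$ low pairs. All values are equal there, so the welfare is $X\cdot\OPT$. A member of the high pair with $r=k-1$ can reach this profile by reporting $0$ and adding a low pair. By (S) the new pair wins with probability $X/k$, and by (IR) it pays at most $(1+\varepsilon)X/k$. Her true value is $1+2\varepsilon$, so $u_{k-1}\ge\varepsilon X/k$. The bound follows.
\end{proof}

\section{Sybil-proof auctions for several slots}\label{sec:many}

Now let $m\ge4$ and let all valuations be SOS. We sell lottery tickets at a personal price per unit. Extra addresses can only raise that price, and spreading tickets over addresses cannot raise the chance of being served. This gives Sybil-proofness.

The difficulty is that a cap on purchases could be evaded with Sybils, so the prices alone must keep demand within supply. We make returns on tickets diminishing. A bidder whose signal lowers her price only slightly then buys only slightly more, and \eqref{eq:sb} bounds the sum of these increases. Put
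\[
B=\lfloor m/2\rfloor,\qquad c=B-\tfrac32 .
\]
For a finite vector $z$ with nonnegative entries, define
\[
F(z)=\max_{S}\frac{\sum_{\ell\in S}z_\ell}{|S|+c},
\]
where $S$ ranges over all sets of coordinates, including the empty set. Raising an entry or adding an entry does not decrease $F$.

\begin{mech}{Ticket mechanism}
\begin{enumerate}
\item For each bidder $j$, compute $P_j=F\bigl((v_\ell(s^{[j]}))_{\ell\in N\setminus\{j\}}\bigr)$.
\item Put $y_j=1-P_j/V_j$ if $V_j>P_j$, and $y_j=0$ otherwise. Bidder $j$ pays $2P_jy_j$.
\item In a uniformly random order, lay half-open arcs of lengths $y_j$ end to end around a circle of circumference $1$, winding around as often as needed.
\item Draw two independent uniform points on the circle. Serve every bidder whose arc contains at least one of them.
\end{enumerate}
\end{mech}

The mechanism evaluates the valuations $n^2$ times, and $F$ is computed by sorting. One can instead charge only the winners, with the same expected payments.

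\begin{lemma}\label{lem:supply}
If all valuations satisfy \eqref{eq:sb}, then $\sum_jy_j\le B$.
\end{lemma}

\begin{theorem}\label{thm:tickets}
For $m\ge4$ slots and private SOS valuations, the ticket mechanism serves at most $m$ bidders and is symmetric and admissible. For any number of bidders and sources, its welfare is at least
\[
\frac{c(c+2)}{(c+1)(m+c)}\,\OPT\ \ge\ \frac17\,\OPT .
\]
\end{theorem}

\begin{proof}
\emph{Feasibility.} By Lemma~\ref{lem:supply}, each point lies in at most $B$ arcs. So at most $2B\le m$ bidders are served. Properties (S) and (ND) are immediate.

\emph{Incentives.} Let $g(y)=1-(1-\min\{y,1\})^2$. A subset of the circle of measure $y$ is hit with probability $g(y)$, so $x_j=g(y_j)$. On $[0,1]$ the function $V_jg(y)-2P_jy$ has derivative $2V_j(1-y)-2P_j$, and beyond $1$ it is nonincreasing. Hence the honest utility of bidder $i$ is
\begin{equation}\label{eq:menu}
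\max_{y\ge0}\ \bigl(V_i\,g(y)-2P_i\,y\bigr).
\end{equation}
Taking $y=0$ gives (IR).

Consider a deviation of $i$ with addresses $K$, and mark its quantities with primes. For $j\in K$, the vector $s'^{[j]}$ is coordinatewise at least $s^{[i]}$. The entries that define $P'_j$ include one for each honest bidder $\ell\ne i$, and that entry is at least $v_\ell(s^{[i]})$. Thus $P'_j\ge P_i$. Let $Y=\sum_{j\in K}y'_j$. The deviator pays at least $2P_iY$. The union of her arcs has measure at most $\min\{Y,1\}$, so she is served with probability at most $g(Y)$. Her utility is therefore at most \eqref{eq:menu}, which proves (SP).

\emph{Welfare.} Let $P=F((V_\ell)_{\ell\in N})$. If $P=0$ then $\OPT=0$, so assume $P>0$. By the definition of $F$, the maximum over $S$ of $\sum_{\ell\in S}(V_\ell-P)-cP$ is zero. That is,
\begin{equation}\label{eq:clear}
\sum_{\ell\in N}(V_\ell-P)^+=cP .
\end{equation}
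It follows that $\OPT\le mP+cP$. Put $e_j=(V_j/P-1)^+$, so that $\sum_je_j=c$. Monotonicity gives $P_j\le P$. Hence, whenever $V_j>P$,
\[
x_jV_j=V_j-\frac{P_j^2}{V_j}\ \ge\ V_j-\frac{P^2}{V_j}=P\Bigl(e_j+\frac{e_j}{1+e_j}\Bigr)\ \ge\ P\Bigl(e_j+\frac{e_j}{1+c}\Bigr).
\]
Summing over $j$, the welfare is at least $Pc(c+2)/(c+1)$. This gives the first bound. For the second, use $m\le2c+4$ and
\[
7c(c+2)-(c+1)(3c+4)=4c^2+7c-4>0\qquad\text{for }c\ge\tfrac12.\qedhere
\]
\end{proof}

The proof of (SP) did not use freshness. The ticket mechanism therefore stays Sybil-proof when honest valuations do respond to the signals of the attacker's new addresses.

\section{Discussion \& Open questions}

For SOS valuations, Sybil-proofness costs exactly a factor $2^{n-1}$ with one slot and at most a constant with four or more. We have not settled two or three slots, and we do not claim that $1/7$ is optimal.

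The positive result for several slots relies on unit demand and identical slots. It would be useful to know which other conflict structures allow a constant. Our mechanisms also leave out two features raised in \cite{MD23}: the MEV that bundles generate jointly, and preferences over the order of execution. The negative results apply to any richer model that contains the one-slot auction as a special case.

Finally, our negative results concern ex post incentives. They do not exclude good Bayesian equilibria for one slot. Bayesian Sybil-proofness is already strictly more permissive for private values \cite{PMSM}.

\appendix
\section{Proofs}

\subsection{The level mechanism}

\begin{proof}[Proof of Proposition~\ref{prop:level}]
By \eqref{eq:weights}, $w$ is nonincreasing in $n$. Applying \eqref{eq:weights} $k-1$ times, we get for all $k\ge1$
\begin{equation}\label{eq:k}
\begin{aligned}
w(n,h)&\ge w(n+k-1,h)+\sum_{r=1}^{k-1}w(n+r,h+1)\\
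&\ge w(n+k-1,h)+(k-1)\,w(n+k-1,h+1).
\end{aligned}
\end{equation}
If $j$ is not a source, then $\tau_j=\max_{\ell\ne j}V_\ell$. So every bidder, source or not, has $q_j=1$ when $V_j>\tau_j$ and $q_j=0$ when $V_j<\tau_j$. Also, the $q_j$ of the non-sources sum to at most $1$.

\emph{Feasibility.} The non-sources together receive at most $w(n,0)$. A source has level at least $1$, so it receives at most $w(n,1)$. If some bidder is not a source, the total is at most $w(n,0)+(n-1)w(n,1)$. If all are sources, it is at most $n\,w(n,1)$, which is no larger. By \eqref{eq:k} the total is at most $w(1,0)\le1$.

\emph{Incentives.} The honest utility of $i$ is $w(n,h_i)(V_i-\tau_i)^+$, and payments are nonnegative. This gives (IR) and (ND), and (S) is immediate.

Consider a deviation $\theta'$ of $i$ with $|K|=k$. Put $n'=n+k-1$, $D=D(\theta_{-i})$ and $h=h_i$. For $j\in K$, the profile $\theta'_{-j}$ contains $\theta_{-i}$, so $D(\theta'_{-j})\supseteq D$. Moreover $s'^{[j]}\ge s^{[i]}$, so $\tau'_j\ge\tau_i$. The deviator's utility is thus at most $(V_i-\tau_i)^+\sum_{j\in K}x'_j$. By \eqref{eq:k} it suffices to show
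\begin{equation}\label{eq:total}
\sum_{j\in K}x'_j\le w(n',h)+(k-1)\,w(n',h+1).
\end{equation}
An address $j\in K\setminus D$ has $h'_j\ge2|D|$. If it is a source of $\theta'$, then $D(\theta'_{-j})\supseteq D\cup\{j\}$, and so $h'_j\ge2|D|+1$.
\begin{itemize}
\item Suppose $i\in D$, so $h=2|D|-1$. Every $j\in K\setminus\{i\}$ is fresh, hence outside $D$, and has $h'_j\ge h+1$. If $i\in K$, then $h'_i\ge h$. This gives \eqref{eq:total}.
\item Suppose $i\notin D$, so $h=2|D|$ and $K\cap D=\emptyset$. Each source of $\theta'$ in $K$ receives at most $w(n',h+1)$. The non-sources in $K$, if there are any, together receive at most $w(n',h)$. This gives \eqref{eq:total}.
\end{itemize}

\emph{Welfare.} Since $D(\theta_{-j})\subseteq D(\theta)$, every level is at most $2d$. If some bidder $j$ of highest value is a source, then $V_j\ge V_\ell\ge v_\ell(s^{[j]})$ for all $\ell$, so $q_j=1$. Otherwise $T$ is nonempty. In both cases the bidders of highest value together win with probability at least $w(n,2d)$.
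\end{proof}

\subsection{The characterization}

\begin{proof}[Proof of Theorem~\ref{thm:kraft}]
Clearly (a) implies (b). Write $\bar\alpha(n,h)=\alpha(n,\lceil h/2\rceil)$. For a finite prefix-free set $\mathcal P$, put
\[
\Sigma(\mathcal P;n,h)=\sum_{u\in\mathcal P}\bar\alpha(n+|u|,\,h+|u|_1).
\]
If $\mathcal P_0$ and $\mathcal P_1$ are prefix-free, then so is $0\mathcal P_0\cup1\mathcal P_1$, and
\begin{equation}\label{eq:tree}
\Sigma(0\mathcal P_0\cup1\mathcal P_1;n,h)=\Sigma(\mathcal P_0;n+1,h)+\Sigma(\mathcal P_1;n+1,h+1).
\end{equation}
Every prefix-free set has this form, except the set consisting of the empty word.

\medskip\noindent\textbf{(c) implies (a).}
Let $w(n,h)=\sup_{\mathcal P}\Sigma(\mathcal P;n,h)$. It is nonincreasing in $h$ because $\bar\alpha$ is. Condition (c) says that $w(1,0)\le1$, and \eqref{eq:tree} gives the recursion in \eqref{eq:weights}. In particular all its values are at most $1$, and $w$ is a weight system. The empty word gives $w(n,2d)\ge\alpha(n,d)$. Now apply Proposition~\ref{prop:level}.

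\medskip\noindent\textbf{(b) implies (c), with slack $\kappa$.}
A \emph{position} $(C,a)$ consists of a possibly empty profile $C$ and an address $a$ that is not a bidder of $C$. Every valuation in $C$ must be of the form $c\,s_\ell$, where $\ell$ is a bidder of $C$ or is $a$. The \emph{size} of the position is the number of bidders of $C$ plus one. Its \emph{level} is
\[
2|D(C)|-\mathbf 1[a\in D(C)].
\]
A number $\tau>0$ is a \emph{bound} for the position if $\tau\ge\kappa$ and every bidder of $C$ has value at most $\tau$ when $s_a=0$. By continuity, there is then a $t>0$ such that every bidder of $C$ has value at most $2\tau$ when $s_a=t$. We call such a $t$ \emph{small}.

\emph{Step 1: a bidder of high value gets almost all that a deviation would give her.}
Let $\tau$ be a bound for $(C,a)$. Suppose that $a$ has a deviation with at most two addresses, in which these addresses have reported values at most $W$ and win with total probability $X$. We claim that every report $\theta_a$ that makes $(C,\theta_a)$ elementary and has value $V>0$ satisfies
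\begin{equation}\label{eq:mimic}
x_a(C,\theta_a)\ \ge\ X-\frac{W+4\tau}{V}.
\end{equation}
Let $\theta_a^0$ have signal $0$ and the zero valuation. At $(C,\theta^0_a)$, the bidders of $C$ pay at most $\tau$ in total, by (IR). The deficit is at most $\kappa$, so $-p_a(C,\theta_a^0)\le2\tau$. The type $\theta^0_a$ could report $\theta_a$, so $-p_a(C,\theta_a)\le3\tau$. By (IR), the given deviation costs at most $W$. Applying (SP) to the type $\theta_a$ gives
\[
Vx_a(C,\theta_a)+3\tau\ \ge\ VX-W-\kappa,
\]
which implies \eqref{eq:mimic}.

Say that a number $\beta$ is \emph{forced at $(n,h)$} if for every $\eta>0$ there is a $\Gamma$ with the following property. For every position $(C,a)$ of size $n$ and level $h$, every bound $\tau$ for it, and every elementary profile $(C,\theta_a)$ in which $a$ has value at least $\Gamma\tau$,
\[
x_a(C,\theta_a)\ge\beta-\eta .
\]
The constant $\Gamma$ does not depend on the position or on the signal in $\theta_a$. The number $0$ is always forced.

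\emph{Step 2: $\bar\alpha(n,h)$ is forced at $(n,h)$.}
Take a position of size $n$ and level $h$, a bound $\tau$ and a small $t$. Let $W=4\tau/\eta$, and let $a$ report signal $t$ and valuation $(W/t)s_a$. This profile has $n$ bidders and $|D(C)|=\lceil h/2\rceil$ sources. If $a$ wins with probability $X$, the guarantee gives $XW+2\tau\ge\bar\alpha(n,h)W$. So $X\ge\bar\alpha(n,h)-\eta/2$. By \eqref{eq:mimic}, $\Gamma=2(4/\eta+4)/\eta$ works.

\emph{Step 3: if $\beta_0$ is forced at $(n+1,h)$ and $\beta_1$ at $(n+1,h+1)$, then $\beta_0+\beta_1$ is forced at $(n,h)$.}
Let $G\ge2$ serve as $\Gamma$ in both hypotheses, with error $\eta/3$. Take a position $(C,a)$ of size $n$ and level $h$, a bound $\tau$, a small $t$, and an address $b\ne a$ that is fresh for $C$. Consider the deviation
\[
\theta'_a=\Bigl(t,\ \frac{G\tau}{t}\,s_a\Bigr),\qquad
\theta'_b=\Bigl(0,\ \frac{G^2\tau}{t}\,s_a\Bigr).
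\]
The reported values of $a$ and $b$ are $G\tau$ and $G^2\tau$. Each address faces a position of size $n+1$.
\begin{itemize}
\item Address $a$ faces $((C,\theta'_b),a)$. The number $\tau$ is a bound for it, because $b$ has value $0$ when $s_a=0$. Its sources are $D(C)\cup\{a\}$. Its level is therefore $h$ if $a\in D(C)$, and $h+1$ otherwise.
\item Address $b$ faces $((C,\theta'_a),b)$. The number $G\tau$ is a bound for it, because $t$ is small and $G\ge2$. Its sources are $D(C)$, which does not contain $b$. Its level is therefore $h+1$ if $a\in D(C)$, and $h$ otherwise.
\end{itemize}
In both cases one level is $h$ and the other is $h+1$. Each address has value $G$ times the bound of its position. So together they win with probability at least $\beta_0+\beta_1-2\eta/3$. By \eqref{eq:mimic} with $W=G^2\tau$, the constant $\Gamma=3(G^2+4)/\eta$ works.

\emph{Conclusion.} By Steps 2 and 3, equation \eqref{eq:tree}, and induction on the length of the longest word, $\Sigma(\mathcal P;n,h)$ is forced at $(n,h)$ for every finite prefix-free $\mathcal P$. The position with $C$ empty has size $1$ and level $0$. A single bidder can have an arbitrarily large value, and she wins with probability at most $1$. Hence $\Sigma(\mathcal P;1,0)\le1$, which is \eqref{eq:kraft}.
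\end{proof}

\subsection{The corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
Let $\alpha(n',d')=\rho$ when $n'\le n$ and $d'\le d$, and let it be $0$ otherwise. A word contributes $\rho$ to \eqref{eq:kraft} if it has length at most $n-1$ and at most $2d$ ones. Other words contribute $0$. Padding with zeros maps a prefix-free set of contributing words injectively into the words of length $n-1$ with at most $2d$ ones. There are $\Lambda(n,d)$ of these, and they form a prefix-free set. So \eqref{eq:kraft} holds if and only if $\rho\Lambda(n,d)\le1$. Each of the three classes contains the elementary profiles, so Theorem~\ref{thm:kraft} applies to it.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:conflicts}]
If all bundles conflict pairwise and Sybils submit copies, the model is the one-slot auction. Apply \eqref{eq:kraft} to the set of all words of length $n-1$. This bounds the ratio by $2^{-(n-1)}$. By (ND), welfare net of payments is no larger.

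Conversely, execute each bundle alone, for free, with probability $2^{-(n-1)}$. This is feasible because $n\le2^{n-1}$. A bidder with $k$ addresses is served with probability at most $k\,2^{-(n+k-2)}\le2^{-(n-1)}$. The welfare is $2^{-(n-1)}\sum_jV_j$, and no feasible set is worth more than $\sum_jV_j$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:universal}]
The given $w$ satisfies \eqref{eq:weights} with equalities. It is nonincreasing in $h$ because $t\le1-t$ on $[0,1/2]$. Put $h=2d$.

If $h\le(n-1)/2$, the integrand at $t\le1/2$ is at least its value at $1-t$. Hence
\[
w(n,h)\ge\frac12\int_0^1t^h(1-t)^{n-1-h}\,dt=\frac1{2n\binom{n-1}{h}}\ge\frac1{2n\Lambda(n,d)}.
\]
If $h>(n-1)/2$ and $n\ge2$, then $\Lambda(n,d)\ge2^{n-2}$, so $w(n,h)\ge2^{-n}\ge1/(4\Lambda(n,d))$. If $n=1$, then $w(1,h)\ge1/2$. Proposition~\ref{prop:level} now gives the first claim.

For the second, consider the words that have exactly two ones and end in a one. They form a prefix-free set, and $n-2$ of them have length $n-1$. So \eqref{eq:kraft} gives $\sum_{n\ge3}(n-2)\,\alpha(n,1)\le1$. This series diverges when $\alpha(n,1)=c/(1+\binom n2)$.
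\end{proof}

\subsection{The supply bound}

\begin{proof}[Proof of Lemma~\ref{lem:supply}]
Let $P=F((V_\ell)_{\ell\in N})$. If $P=0$, all values and all $y_j$ are zero. Otherwise rescale the valuations so that $P=1$, which does not change the $y_j$. Let
\[
S=\{\ell:V_\ell>1\},\qquad k=|S|,\qquad L=\sum_{\ell\in S}V_\ell .
\]
Identity \eqref{eq:clear} follows from the definition of $F$ alone, and gives $k\ge1$ and $L=k+c$. For $j\in N$, put
\[
\Delta_j=\sum_{\ell\in S\setminus\{j\}}\bigl(V_\ell-v_\ell(s^{[j]})\bigr)\ \ge0 .
\]
Summing \eqref{eq:sb} over $\ell\in S$ gives $\sum_{j\in N}\Delta_j\le L$.

If $j\notin S$, the choice of $S$ in the definition of $P_j$ gives $P_j\ge(L-\Delta_j)/L$. Since $V_j\le1$, either $y_j=0$ or $y_j\le1-P_j$. Thus
\begin{equation}\label{eq:out}
y_j\le\Delta_j/L\qquad(j\notin S).
\end{equation}
If $j\in S$, then $V_j>1\ge P_j$. The choice of $S\setminus\{j\}$ gives $P_j\ge(L-V_j-\Delta_j)/(L-1)$. Thus
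\begin{equation}\label{eq:in}
y_j\le1-\frac{L-V_j-\Delta_j}{(L-1)V_j}\le\frac{L}{L-1}\Bigl(1-\frac1{V_j}\Bigr)+\frac{\Delta_j}{L-1}\qquad(j\in S).
\end{equation}
By Cauchy--Schwarz, $\sum_{j\in S}(1-1/V_j)\le k-k^2/L=kc/L$. Adding \eqref{eq:out} and \eqref{eq:in}, we obtain
\[
\sum_jy_j\le\frac{kc+L}{L-1}=c+1+\frac{1+c-c^2}{L-1}.
\]
This is at most $B=c+3/2$ whenever the last fraction is at most $1/2$. If $c\ge3/2$, its numerator is at most $1/4$ and its denominator is at least $3/2$. If $c=1/2$ and $k\ge3$, its numerator is $5/4$ and its denominator is at least $5/2$.

It remains to treat $c=1/2$ and $k\le2$, where $B=2$. If $k=1$, the bidder in $S$ has $y_j\le1$, and the others contribute at most $1$ by \eqref{eq:out}.

If $k=2$, then $L=5/2$ and both values in $S$ are below $3/2$. So $(L-1)V_j\le L$ for $j\in S$. Also $L-V_j-\Delta_j\ge0$, since it is the value of the other member of $S$ at $s^{[j]}$. The first inequality in \eqref{eq:in} therefore gives $y_j\le(V_j+\Delta_j)/L$ for $j\in S$. Together with \eqref{eq:out},
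\[
\sum_jy_j\le\frac1L\Bigl(\sum_{j\in S}V_j+\sum_{j\in N}\Delta_j\Bigr)\le2.\qedhere
\]
\end{proof}

\end{document}
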